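# A Margin Bound for Linear Classifiers that is Tight for Every Version Space

Claude

*Autonomous unpublished manuscript*

Abstract—**We determine which geometric property of version space controls the generalisation error of linear classifiers. The *residual margin* normalises each example by its distance from a subspace instead of by its length. Let $D$ be the smallest value of the dimension of the subspace plus the inverse squared residual margin. We show that the centre of an ellipsoid inscribed in version space has expected error $O(D/m)$ on $m$ examples, and that a variant has error $O((D+\ln(1/\delta))/m)$ with probability $1-\delta$. Up to a constant factor, $D$ is at most the complexity term of the optimal dimension bound, of the optimal margin bound, of the PAC-Bayesian volume bound and of the eigenvalue bound. We also prove a converse for every individual version space. If the metric of feature space is specified up to a factor of two, the minimax error of linear classifiers is of exact order $D/m$ once $D$ exceeds a constant and $m\ge D\ln D$. The Bayes point machine attains this rate up to a logarithm, whereas the support vector machine can have constant error for $D\le 7$, even on normalised data.**

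Index Terms—**Bayes Point Machine, Generalisation Error Bound, Gibbs Classification Strategy, Linear Classifiers, Margin, Minimax Lower Bound, Support Vector Machine, Version Space**

## I. Introduction

There are several explanations of why a linear classifier that fits its training sample should generalise. The feature space may have few dimensions, the margin may be large, or the eigenvalues of the Gram matrix may decay quickly. Herbrich and Graepel [1] proposed to look for the common cause in the geometry of *version space*, the set of consistent weight vectors. Building on McAllester's PAC-Bayesian theorem [2], they argued that its volume is the decisive quantity, and that the normalised margin matters because it is the radius of an inscribed ball. They left open how the spectrum of the Gram matrix should enter, and how to account for the advantage of the Bayes point machine [3] over the support vector machine (SVM) on elongated version spaces.

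The individual explanations have since been sharpened. Bousquet, Hanneke, Moran and Zhivotovskiy [4] proved the optimal dimension bound for the SVM, and Hanneke and Kontorovich [5] the optimal margin bound. Local Rademacher complexities give bounds in terms of the spectrum [6], and Gilad-Bachrach, Navot and Tishby [7] related the error of the Bayes point to that of the posterior. Optimality in [4], [5] refers to the *worst* problem with a given dimension or margin. It does not tell us whether a particular version space is easier than these numbers suggest.

The closest step towards such a statement is the margin-adapted dimension of Sabato, Srebro and Tishby [8], to whom we owe the idea of charging separately for a subspace and for the margin outside it. Their quantity depends on the input covariance and on one margin common to all examples. Their lower bound concerns margin error minimisation with independent sub-Gaussian features.

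In this paper we give matching upper and lower bounds for every version space. The upper bound is obtained by replacing the inscribed ball of [1] with an inscribed ellipsoid. The resulting classifier is the separable case of the Gaussian margin machine of Crammer, Mohri and Pereira [9]. Its PAC-Bayesian analysis involves a log-determinant, which is unbounded for thin version spaces. We show that the error is instead governed by the sum of the Lagrange multipliers, and that this sum is equivalent to a simple margin quantity. The same multipliers then define a distribution on which no algorithm that returns a linear classifier can do better.

Section II introduces the residual margin and compares it with known quantities. Section III analyses the ellipsoid, and Section IV proves the main results. Section V draws consequences for the Bayes point machine, the SVM and the choice of kernel. The longer calculations, and three standard facts (F1)–(F3), are in the appendix.

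Vectors and matrices are set in bold. We write $\mathbf I$ for the identity, $\preceq$ for the semidefinite order and $\operatorname{dist}(\mathbf a,U)$ for the distance from $\mathbf a$ to a subspace $U$. The subsample of $\boldsymbol z$ with indices in $J$ is $\boldsymbol z_J$.

## II. The Residual Margin

Let $\boldsymbol\phi:\mathcal X\to\ell_2$ be a feature map. A labelled example $(x,y)$ with $y\in\{-1,+1\}$ enters only through the signed vector $\mathbf a=y\boldsymbol\phi(x)$. A training sample is therefore a sequence $\boldsymbol z=(\mathbf a_1,\dots,\mathbf a_m)$, drawn i.i.d. Version space and generalisation error are

$$V(\boldsymbol z):=\{\mathbf w\mid \langle\mathbf w,\mathbf a_i\rangle>0\text{ for all }i\},\qquad R[\mathbf w]:=\mathbf P(\langle\mathbf w,\mathbf a\rangle\le0).$$

Throughout, all samples are assumed to be separable, that is, $V(\boldsymbol z)\neq\emptyset$.

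The prior is the standard Gaussian on feature space, understood as a Gaussian process in infinite dimension. The prior probability $\operatorname{vol}(\boldsymbol z)$ of version space is the fraction of the unit sphere that it occupies in the span of the sample. The *Gibbs strategy* draws a classifier from the posterior, which is the prior conditioned on $V(\boldsymbol z)$. The *Bayes point* is the posterior mean.

Let $n$ be the dimension of feature space, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the Gram matrix $(\langle\mathbf a_i,\mathbf a_j\rangle)$. The classical and the normalised margin are

$$\gamma:=\max_{\|\mathbf w\|=1}\min_i\langle\mathbf w,\mathbf a_i\rangle,\qquad \Gamma:=\max_{\|\mathbf w\|=1}\min_i\frac{\langle\mathbf w,\mathbf a_i\rangle}{\|\mathbf a_i\|}.$$

The bounds of [4], [5], [2] and [6] are proportional to $1/m$, with the respective complexity terms

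$$n,\qquad \Gamma^{-2},\qquad \ln\frac1{\operatorname{vol}(\boldsymbol z)},\qquad \min_k\Big(k+\frac1\gamma\Big(\sum_{i>k}\lambda_i\Big)^{1/2}\Big).$$

We replace all four by one quantity.

**Definition 1.** The *residual margin* of a unit vector $\mathbf w\in V(\boldsymbol z)$ with respect to a subspace $U$ is

$$\Gamma_{\boldsymbol z}(\mathbf w,U):=\min_i\frac{\langle\mathbf w,\mathbf a_i\rangle}{\operatorname{dist}(\mathbf a_i,U)}\in(0,\infty].$$

The *residual complexity* $D(\boldsymbol z)$ is the infimum of $\dim U+\Gamma_{\boldsymbol z}^{-2}(\mathbf w,U)$. Equivalently,

$$D(\boldsymbol z)=\inf\big\{\dim U+\|\mathbf v\|^2\ \big|\ \mathbf v\in V(\boldsymbol z),\ \langle\mathbf v,\mathbf a_i\rangle\ge\operatorname{dist}(\mathbf a_i,U)\text{ for all }i\big\}.\tag{1}$$

The subspace may be chosen after seeing the data. A non-empty sample has $D(\boldsymbol z)\ge1$.

Let $K(\boldsymbol z)$ be the set of non-zero, non-negative combinations of the $\mathbf a_i$. By Farkas' lemma, these are exactly the examples that every member of $V(\boldsymbol z)$ classifies correctly. Since $\operatorname{dist}(\cdot,U)$ is sublinear, the constraints in (1) extend to all of $K(\boldsymbol z)$. Hence $D$ depends only on version space, and it can only decrease when version space grows.

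We call a linear map $\mathbf T:\ell_2\to\ell_2$ a *distortion* if $\|\mathbf x\|\le\|\mathbf T\mathbf x\|\le2\|\mathbf x\|$ for all $\mathbf x$. It replaces a kernel $k$ by a kernel $\tilde k$ with $k\preceq\tilde k\preceq4k$. Replacing $U$ by $\mathbf TU$, and $\mathbf v$ by twice the shortest solution of $\mathbf T^\top\mathbf v'=\mathbf v$, shows that

$$D(\mathbf T\boldsymbol z)\le4D(\boldsymbol z).\tag{2}$$

**Theorem 2.** *For every sample,*

$$D(\boldsymbol z)\le\min\Big\{n,\ \ \Gamma^{-2},\ \ 8\ln\frac1{\operatorname{vol}(\boldsymbol z)},\ \ \min_k\Big(k+\frac2\gamma\Big(\sum_{i>k}\lambda_i\Big)^{1/2}\Big)\Big\}.$$

The proof is in the appendix. The third inequality is a converse to the argument of [1], where a large margin yields a large volume. Here a large volume yields a large margin, once a few directions are exempt from the normalisation.

## III. Ellipsoids in Version Space

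We work in a finite-dimensional subspace that contains all the vectors under discussion. For a vector $\mathbf w$ and a positive definite matrix $\mathbf C$ let

$$\operatorname{KL}(\mathbf w,\mathbf C):=\tfrac12\big(\|\mathbf w\|^2+\operatorname{tr}(\mathbf C-\mathbf I)-\ln\det\mathbf C\big).$$

This is the divergence from the prior of the Gaussian with mean $\mathbf w$ and covariance $\mathbf C$. Following [9], consider

$$F(\boldsymbol z):=\min\big\{\operatorname{KL}(\mathbf w,\mathbf C)\ \big|\ \langle\mathbf w,\mathbf a_i\rangle\ge\|\mathbf C^{1/2}\mathbf a_i\|\text{ for all }i\big\}.\tag{3}$$

The constraints say that the ellipsoid $\{\mathbf w+\mathbf C^{1/2}\mathbf x\mid\|\mathbf x\|<1\}$ lies in version space. We denote the optimal centre by $\mathbf w(\boldsymbol z)$. The optimality conditions resemble those for John's ellipsoid [10].

**Lemma 3.** *Problem (3) has a unique solution $(\mathbf w,\mathbf C)$. Put $\hat{\mathbf a}_i:=\mathbf a_i/\|\mathbf C^{1/2}\mathbf a_i\|$. There are $\alpha_i\in[0,1]$, with $\langle\mathbf w,\hat{\mathbf a}_i\rangle=1$ whenever $\alpha_i>0$, such that*

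$$\mathbf w=\sum_i\alpha_i\hat{\mathbf a}_i,\qquad \mathbf C^{-1}=\mathbf I+\sum_i\alpha_i\hat{\mathbf a}_i\hat{\mathbf a}_i^\top.\tag{4}$$

*Moreover,*

$$d(\boldsymbol z):=\sum_i\alpha_i=\|\mathbf w\|^2=\operatorname{tr}(\mathbf I-\mathbf C),\tag{5}$$

*and for every index set $J$ and every subspace $U$,*

$$\sum_{i\in J}\alpha_i\le\dim U+\sum_{i\in J}\alpha_i\operatorname{dist}(\hat{\mathbf a}_i,U)^2.\tag{6}$$

*Proof:* In the variables $\mathbf w$ and $\mathbf B=\mathbf C^{1/2}$ the objective is strictly convex and has compact sublevel sets. The constraints are convex and, by separability, strictly feasible. So a unique solution and Lagrange multipliers exist.

Let $\alpha_i\ge0$ be multipliers for the constraints written with $\hat{\mathbf a}_i$. Stationarity in $\mathbf w$ is the first equation of (4). Stationarity in $\mathbf B$ reads $\mathbf B\mathbf N+\mathbf N\mathbf B=0$, where $\mathbf N=\mathbf I-\mathbf B^{-2}+\sum_i\alpha_i\hat{\mathbf a}_i\hat{\mathbf a}_i^\top$. As $\mathbf B$ is positive definite, $\mathbf N=0$.

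In terms of the unit vectors $\mathbf u_i:=\mathbf C^{1/2}\hat{\mathbf a}_i$, the second equation of (4) becomes

$$\mathbf C+\sum_i\alpha_i\mathbf u_i\mathbf u_i^\top=\mathbf I.\tag{7}$$

This gives $\alpha_i\le1$. Taking the trace of (7), and the inner product of the first equation of (4) with $\mathbf w$, gives (5).

Finally let $\mathbf M=\sum_{i\in J}\alpha_i\hat{\mathbf a}_i\hat{\mathbf a}_i^\top$. Since $\mathbf C\preceq(\mathbf I+\mathbf M)^{-1}$,

$$\sum_{i\in J}\alpha_i=\operatorname{tr}(\mathbf C\mathbf M)\le\operatorname{tr}\big(\mathbf M(\mathbf I+\mathbf M)^{-1}\big).$$

The last matrix is bounded by both $\mathbf I$ and $\mathbf M$. Using the first bound on $U$ and the second on $U^\perp$ yields (6). ■

By (4), $\mathbf w$ lies in the span of the sample and $\mathbf C$ is the identity on its complement. Thus the choice of ambient subspace is immaterial, and (3) is a convex programme that can be set up from the Gram matrix. It also computes $D$ up to a constant factor.

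**Lemma 4.** *Suppose that $\mathbf C\preceq\mathbf I$ is positive definite and $\langle\mathbf w,\mathbf a_i\rangle\ge\|\mathbf C^{1/2}\mathbf a_i\|$ for all $i$. Then*

$$D(\boldsymbol z)\le2\operatorname{tr}(\mathbf I-\mathbf C)+2\|\mathbf w\|^2.\tag{8}$$

*Furthermore, $D(\boldsymbol z)/4\le d(\boldsymbol z)\le2D(\boldsymbol z)$.*

*Proof:* Let $U$ be spanned by the eigenvectors of $\mathbf C$ with eigenvalue below $1/2$. Then $\dim U\le2\operatorname{tr}(\mathbf I-\mathbf C)$ and $\operatorname{dist}(\mathbf a,U)\le\sqrt2\|\mathbf C^{1/2}\mathbf a\|$. Taking $\mathbf v=\sqrt2\,\mathbf w$ proves (8), and (5) gives $D\le4d$.

Conversely, let $(U,\mathbf v)$ be feasible in (1) and put $t_i=\operatorname{dist}(\hat{\mathbf a}_i,U)$. Apply (6) to $J=\{i\mid t_i\le1\}$, and use $\alpha_i\le\alpha_it_i$ outside $J$. This gives

$$d\le\dim U+\sum_i\alpha_it_i\le\dim U+\langle\mathbf v,\mathbf w(\boldsymbol z)\rangle\le\dim U+\tfrac12\|\mathbf v\|^2+\tfrac12d.$$

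Hence $d\le2D$. ■

The next lemma, proved in the appendix, says that the ellipsoid is stable in its own metric, however thin it is.

**Lemma 5.** *Let $(\mathbf w,\mathbf C)$ and $\alpha_i$ be as in Lemma 3.*

*(a) If adding an example $\mathbf a$ increases $F$ by at most $1/128$, then $\langle\mathbf w,\mathbf a\rangle\ge\frac12\|\mathbf C^{1/2}\mathbf a\|$.*

*(b) If $\alpha_j\le1/60$, then deleting the $j$th example decreases $F$ by less than $1/128$, and the new centre classifies $\mathbf a_j$ correctly.*

The solution may have many small multipliers. We remove them by charging a fixed price for each example.

**Definition 6.** The *core* of $\boldsymbol z$ is the index set $I$ that maximises $F(\boldsymbol z_I)-|I|/128$. Ties are broken by a fixed ordering of the index sets.

**Lemma 7.** *Let $I$ be the core of $\boldsymbol z$, and let $(\mathbf w,\mathbf C)$ solve (3) for $\boldsymbol z_I$. Then $\alpha_i>1/60$ for all $i\in I$, and $\langle\mathbf w,\mathbf a_i\rangle\ge\frac12\|\mathbf C^{1/2}\mathbf a_i\|>0$ for all $i\le m$. Moreover,*

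$$D(\boldsymbol z)/10\le|I|\le120\,D(\boldsymbol z).$$

*Proof:* By maximality, deleting an element of $I$ decreases $F$ by at least $1/128$, and adding an element increases it by at most $1/128$. Lemma 5 gives the first two claims. Applying (8) to $(2\mathbf w,\mathbf C)$ gives $D(\boldsymbol z)\le10d(\boldsymbol z_I)\le10|I|$. In the other direction, $|I|\le60d(\boldsymbol z_I)\le120D(\boldsymbol z_I)\le120D(\boldsymbol z)$. ■

## IV. A Tight Margin Bound

We begin with the upper bound. Neither of its two classifiers has a parameter, and neither needs to know the subspace in Definition 1.

**Theorem 8.** *For every distribution and every $m$ the following hold.*

*(a) With $\boldsymbol z'$ a sample of size $m+1$,*

$$\mathbf E\,R[\mathbf w(\boldsymbol z)]\le\frac{120\,\mathbf E\,D(\boldsymbol z')}{m+1}.$$

*(b) For every $\delta\in(0,1]$, with probability at least $1-\delta$, the core $I$ of $\boldsymbol z$ satisfies*

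$$R[\mathbf w(\boldsymbol z_I)]\le\frac{2.5\,|I|+2\ln(1/\delta)}m\le\frac{300\,D(\boldsymbol z)+2\ln(1/\delta)}m.$$

*Proof:* (a) By Lemma 5(b), every leave-one-out error on $\boldsymbol z'$ occurs at an index with $\alpha_j>1/60$. There are at most $60d(\boldsymbol z')\le120D(\boldsymbol z')$ such indices. By exchangeability, the expected number of leave-one-out errors is $(m+1)\,\mathbf E\,R[\mathbf w(\boldsymbol z)]$.

(b) We use a version of the stable compression argument of [4], [5]. For $J\subseteq\{1,\dots,m\}$ let $\mathbf w_J$ be the centre computed from the core of $\boldsymbol z_J$. Let $Y_J=e^{(m-|J|)R[\mathbf w_J]}$ if $\mathbf w_J$ is correct on all examples outside $J$, and $Y_J=0$ otherwise. Conditioning on $\boldsymbol z_J$ and using $(1-R)e^R\le1$ shows that $\mathbf EY_J\le1$. So with probability at least $1-\delta$ we have $2^{-m}\sum_JY_J\le1/\delta$.

For every $J\supseteq I$ the core of $\boldsymbol z_J$ is again $I$, and $\mathbf w(\boldsymbol z_I)$ is correct on the whole sample. Writing $R$ for its error, we obtain

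$$\frac1\delta\ge2^{-m}\sum_{J\supseteq I}e^{(m-|J|)R}=2^{-|I|}\Big(\frac{1+e^R}2\Big)^{m-|I|}\ge2^{-|I|}e^{(m-|I|)R/2}.$$

Thus $mR\le(1+2\ln2)|I|+2\ln(1/\delta)$, and Lemma 7 completes the proof. ■

For the converse, fix *any* finite separable sample $\boldsymbol z_0$, and with it a version space. Let $\mathcal P(\boldsymbol z_0)$ consist of all distributions concentrated on $\mathbf TK(\boldsymbol z_0)$ for some distortion $\mathbf T$. These are the problems on which a distorted copy of $V(\boldsymbol z_0)$ makes no errors. Define

$$R_m^*(\boldsymbol z_0):=\inf_{\mathcal A}\ \sup_{\mathcal P(\boldsymbol z_0)}\ \mathbf E\,R[\mathcal A(\boldsymbol z)].$$

The infimum is over all algorithms that map $m$ examples to a weight vector. They may be randomised, need not be consistent, and may be designed with knowledge of $\boldsymbol z_0$.

**Theorem 9.** *There are universal constants $c>0$ and $D_0$ such that, for every $\boldsymbol z_0$ with $D:=D(\boldsymbol z_0)\ge D_0$ and every $m$,*

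$$c\,\min\Big\{\frac Dm,\frac1{\ln D}\Big\}\le R_m^*(\boldsymbol z_0)\le\frac{480\,D}m.$$

*The Gibbs strategy obeys the same lower bound for a distribution on $K(\boldsymbol z_0)$ itself, without distortion.*

*Proof:* Every sample from a member of $\mathcal P(\boldsymbol z_0)$ has residual complexity at most $4D$, by (2) and monotonicity. Theorem 8(a) gives the upper bound.

For the lower bound, let $I$ be the core of $\boldsymbol z_0$, let $q=|I|$, and let $\mathcal L$ be the span of the core. By Lemma 7, $D/10\le q\le120D$. With the multipliers of the core, put $\mathbf b_i=\alpha_i\hat{\mathbf a}_i$ for $i\in I$.

Let $\kappa=2000$, and let $N=2^L$ be the largest power of two not exceeding $q/\kappa$. For large $D_0$ we have $1\le L\le\log_2D$. Split $I$ into $N$ groups, each of at least $\kappa$ elements, and make them the leaves of a complete binary tree. For each node $\nu$ let $\mathbf b_\nu$ be the sum of the $\mathbf b_i$ below it. We define two distributions on $K(\boldsymbol z_0)$:

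- $\mathbf P_1$ is uniform on the $\mathbf b_i$, $i\in I$.
- $\mathbf P_2$ chooses a uniform level in $\{1,\dots,L\}$, then a uniform node $\nu$ of that level, and returns $\mathbf b_\nu$.

The training sample is drawn from $p\mathbf P_1+(1-p)\mathbf P_2$, where $p=\min\{1/2,N/m\}$. Let $R_1$ and $R_2$ be the errors under $\mathbf P_1$ and $\mathbf P_2$, and put $\rho:=\min\{1,R_1+LR_2\}$. Then

$$R\ge\min\{p,1/(2L)\}\cdot\rho.$$

Since $N\ge D/(20\kappa)$, it suffices to bound $\mathbf E\rho$ from below by a universal constant.

Let $U$ be the span of the $N$ leaf vectors and of the training examples drawn from $\mathbf P_1$. It contains the whole training sample. By Markov's inequality, $\dim U\le3N$ with probability at least $1/2$. For such $U$, Lemma 14 provides a universal $c_0>0$ with

$$\mathbf E_{\boldsymbol\xi}\,\rho[\mathbf v+\boldsymbol\xi]\ge c_0\quad\text{for all }\mathbf v\in U\text{ with }\|\mathbf v\|\le8\sqrt q,\tag{9}$$

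where $\boldsymbol\xi$ is standard Gaussian in $\mathcal L\cap U^\perp$. It remains to show that the learned classifier has this form.

A draw from the posterior, restricted to $\mathcal L$, is $\mathbf v+\boldsymbol\xi$ with $\mathbf v\in U$ independent of $\boldsymbol\xi$. As version space is a cone, $\mathbf E\|\mathbf v\|^2=\dim U\le q$. Markov's inequality and (9) give $\mathbf E\rho\ge c_0/4$. This settles the Gibbs strategy.

For an arbitrary algorithm, let $\mathbf G:\mathcal L\to\mathbb R^{36q}$ be a standard Gaussian matrix, independent of the sample. Let $\mathbf T$ map $\mathcal L$ into the first $36q$ coordinates by $\mathbf G/(4\sqrt q)$, and map $\mathcal L^\perp$ isometrically into the remaining ones. By (F3), all singular values of $\mathbf G$ lie in $[4\sqrt q,8\sqrt q]$, except with probability $2e^{-q/2}$. When they do, $\mathbf T$ is a distortion.

Run the algorithm on $\mathbf T\boldsymbol z$. Only the first $36q$ coordinates of its output matter. If they vanish, its error is one, so we may assume that they form a unit vector $\mathbf u$. On the undistorted problem the output acts as the classifier $\mathbf G^\top\mathbf u$.

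Now condition on the sample, on the restriction $\mathbf G|_U$ and on the algorithm's own randomness. This fixes $\mathbf u$, and leaves $\mathbf G$ standard Gaussian on $\mathcal L\cap U^\perp$. Therefore $\mathbf G^\top\mathbf u=\mathbf v+\boldsymbol\xi$, with a fixed $\mathbf v\in U$ of norm at most $\|\mathbf G|_U\|$. Given the sample, this norm is at most $8\sqrt q$ with probability at least $1/2$. Again $\mathbf E\rho\ge c_0/4$.

Discarding the event that $\mathbf T$ is not a distortion costs at most $2e^{-q/2}$, which is below $c_0/8$ for large $D_0$. Hence some fixed distortion has $\mathbf E\rho\ge c_0/8$. ■

Theorem 9 rules out a better complexity term of the same kind. Suppose that $B(\boldsymbol z)$ does not increase when version space grows, and that $B(\mathbf T\boldsymbol z)\le\beta B(\boldsymbol z)$ for all distortions. If some algorithm with linear output satisfies $\mathbf ER\le\mathbf EB(\boldsymbol z)/m$ for all distributions and all $m$, then $B\ge cD/\beta$ wherever $D\ge D_0$.

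Some tolerance in the metric is necessary for a statement about all algorithms. If the examples in $\boldsymbol z_0$ have positive inner products, however small, then any one of them is a perfect classifier on $K(\boldsymbol z_0)$.

## V. Consequences for Kernel Classifiers

### A. Bayes Points and Support Vectors

For $m\ge D\ln D$, Bayesian classifiers come within a logarithmic factor of the optimum in Theorem 9.

**Theorem 10.** *With probability at least $1-\delta$, the posterior average of $R$ satisfies*

$$R[\mathrm{Gibbs}]\le\frac{1080\,D(\boldsymbol z)\ln(4m)+\ln(1/\delta)}m,$$

*and the error of the Bayes point is at most $e\cdot R[\mathrm{Gibbs}]$.*

*Proof:* We use a prior that depends on a subsample, as in [11]. For a non-empty index set $J$ let $\mu_J$ be the posterior given $\boldsymbol z_J$, and put

$$Y_J=\int_{V(\boldsymbol z)}e^{(m-|J|)R[\mathbf w]}\,d\mu_J(\mathbf w).$$

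As before, $\mathbf EY_J\le1$. By a union bound, with probability at least $1-\delta$ we have $Y_J\le(2m)^{|J|}/\delta$ for all such $J$. For the core $I$, Jensen's inequality and Lemma 15 give

$$e^{(m-|I|)R[\mathrm{Gibbs}]}\le\frac{\operatorname{vol}(\boldsymbol z_I)}{\operatorname{vol}(\boldsymbol z)}\,Y_I\le\frac{(4m)^{8|I|}}\delta.$$

Thus $mR[\mathrm{Gibbs}]\le9|I|\ln(4m)+\ln(1/\delta)$, and Lemma 7 applies.

The last claim is the observation of [7]. By (F1), whenever the posterior mean errs, so does a fraction $1/e$ of the posterior. ■

No comparable statement holds for the SVM, even after the normalisation recommended in [1].

**Theorem 11.** *For every $m$ there is a distribution on unit vectors such that every sample has $D(\boldsymbol z)\le7$, but the maximum margin classifier has error at least $1/4$ with probability at least $1-2(3/4)^m$.*

*Proof:* Let $\mathbf e_0,\mathbf e_1,\mathbf e_2,\mathbf f_1,\dots,\mathbf f_{2m}$ be orthonormal and let $0<\eta\le1/(2m)$. Give probability $1/4$ to each of the two vectors $\pm\sqrt{1-\eta^2}\,\mathbf e_1+\eta\mathbf e_2$. Spread the rest evenly over the vectors $(\mathbf e_0-\mathbf e_2+\mathbf f_i)/\sqrt3$. The choice $U=\operatorname{span}(\mathbf e_1,\mathbf e_2)$ and $\mathbf v=2\mathbf e_0+\mathbf e_2/2$ shows that $D\le7$.

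With the stated probability, both vectors of the first kind are observed. Suppose that $j$ distinct vectors of the second kind are observed as well. The SVM minimises $\|\mathbf w\|$ subject to $\langle\mathbf w,\mathbf a_i\rangle\ge1$, which forces $w_2\ge1/\eta$. For given $w_2$, the minimum has $w_0=j(\sqrt3+w_2)/(j+1)$ and no component along any unobserved $\mathbf f_i$. Its norm increases with $w_2$, so $w_2=1/\eta$. Then

$$w_0-w_2=\frac{j\sqrt3-1/\eta}{j+1}<0.$$

All unobserved vectors of the second kind are misclassified, and they have total probability at least $1/4$. ■

On this distribution the ellipsoid has expected error $O(1/m)$, and the Bayes point $O(\ln m/m)$. Typical samples span $\Omega(m)$ dimensions, and their margin and volume tend to zero with $\eta$. For small $\eta$, each of the four quantities in Theorem 2 is therefore at least of order $m$.

### B. The Choice of Kernel

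The hard distribution in Theorem 9 uses sums of examples. For the leave-one-out error of the Gibbs strategy, there is a converse that uses only the given examples and the given kernel.

**Theorem 12.** *Every sample $\boldsymbol z$ has a subsample of size at least $D(\boldsymbol z)/17$ in which each example is misclassified with probability at least $1/10$ by the Gibbs strategy trained on the others.*

*Proof:* Let $J$ minimise $\operatorname{vol}(\boldsymbol z_J)/0.9^{|J|}$. Comparing $J$ with $J\setminus\{j\}$ gives the claim about errors. Comparing it with $J\cup\{j\}$ shows that the posterior $\mu_J$ errs on each $\mathbf a_j$ with probability at most $1/10$.

Let $U$ be the span of $\boldsymbol z_J$ and $\mathbf b$ the mean of $\mu_J$. Then $\mathbf b\in U$, and $\|\mathbf b\|^2\le\dim U\le|J|$ because version space is a cone. Under $\mu_J$, the variable $\langle\mathbf w,\mathbf a_j\rangle$ has a positive standard deviation $\sigma_j\ge\operatorname{dist}(\mathbf a_j,U)$. By (F1),

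$$\langle\mathbf b,\mathbf a_j\rangle\ge(1/e-1/10)\,\sigma_j\ge\sigma_j/4.$$

So $(U,4\mathbf b)$ is feasible in (1), and $D(\boldsymbol z)\le17|J|$. ■

We can also say how small $D$ can be made by choosing the kernel. Let $\mathcal H$ be a class of binary functions on a finite set $\mathcal X$. Its *dimension complexity*, or sign-rank, $\operatorname{dc}(\mathcal H)$ is the least dimension of a feature space in which every $h\in\mathcal H$ is linearly separable. Let $\boldsymbol z_h$ be the sample consisting of all of $\mathcal X$ labelled by $h$. The following extends the random projection argument for margins [12], [13].

**Theorem 13.** *For every feature map,*

$$\max_{h\in\mathcal H}D(\boldsymbol z_h)\ge\frac{\operatorname{dc}(\mathcal H)}{49\ln(4|\mathcal X||\mathcal H|)}.$$

*For some feature map, the maximum is at most $\operatorname{dc}(\mathcal H)$.*

The proof is in the appendix. Razborov and Sherstov [14] showed that DNF formulae of polynomial size in $s$ variables have dimension complexity $2^{\Omega(s^{1/3})}$. By Theorems 12 and 13, for *every* kernel there is such a formula, and a sample of size $2^{\Omega(s^{1/3})}$ labelled by it, on which the Gibbs strategy has leave-one-out error at least $1/10$.

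## VI. Discussion and Conclusion

Among properties of version space that survive a bounded change of metric, two suffice to explain the generalisation of linear classifiers. One is a low dimension, the other is a large normalised margin, and the residual margin describes how they combine. A large volume or a rapidly decaying spectrum helps by making $D$ small, but neither is necessary. Normalisation is essential, as argued in [1], but the appropriate divisor is the distance from a subspace. Theorem 11 shows how much can be lost by using the length instead.

Our results concern separable data, and the constants are far from optimal, especially in the lower bound. Theorem 9 leaves a logarithmic gap for $m<D\ln D$. It makes no claim about non-linear classifiers, or about distributions confined to the original examples, for which we have only Theorem 12. Finally, the centre in Theorem 8(a) solves a convex programme, whereas the core in Theorem 8(b) is defined by a search over subsamples. We do not know whether the former also satisfies the bound of part (b).

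## Appendix

We use three standard facts.

**(F1)** Non-zero linear functionals of a random vector with log-concave density have log-concave densities. If a real variable $X$ has a log-concave density, mean $\mu$ and standard deviation $\sigma$, then $\mathbf P(X\le\mu)\ge1/e$ and the density is at most $1/\sigma$ [15]. If also $X\ge0$, then $\sigma\le\mu$ [16].

**(F2)** A standard Gaussian conditioned on an open convex set has covariance at most $\mathbf I$ [17].

**(F3)** For an $r\times k$ standard Gaussian matrix with $k\le r$, each of the events $s_{\max}>\sqrt r+\sqrt k+t$ and $s_{\min}<\sqrt r-\sqrt k-t$ has probability at most $e^{-t^2/2}$ [18].

### Comparison with Known Quantities

*Proof of Theorem 2:* The first two bounds follow by taking $U$ to be the span of the sample and $U=\{0\}$.

For the third, work in the span of the sample, and let $\mathbf b$ and $\mathbf C$ be the posterior mean and covariance. By (F2), $\mathbf C\preceq\mathbf I$. By (F1), $\langle\mathbf b,\mathbf a_i\rangle\ge\|\mathbf C^{1/2}\mathbf a_i\|$. Conditioning a standard Gaussian on a cone does not change the law of its norm, so $\operatorname{tr}(\mathbf I-\mathbf C)=\|\mathbf b\|^2$. Hence (8) gives $D\le4\|\mathbf b\|^2$. By Jensen's inequality,

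$$e^{\|\mathbf b\|^2}\le\mathbf E\big[e^{\langle\mathbf b,\mathbf w\rangle}\,\big|\,\mathbf w\in V(\boldsymbol z)\big]\le\frac{e^{\|\mathbf b\|^2/2}}{\operatorname{vol}(\boldsymbol z)}.$$

Thus $\|\mathbf b\|^2\le2\ln(1/\operatorname{vol}(\boldsymbol z))$.

For the fourth, let $\tau^2=\sum_{i>k}\lambda_i$. The squared distances of the examples from the span of the first $k$ principal directions add up to $\tau^2$. Obtain $U$ by adding to this span the $j=\lfloor\tau/\gamma\rfloor$ most distant examples, or all examples if $j\ge m$. Every squared distance from $U$ is then at most $\tau^2/(j+1)$. Therefore

$$D\le k+j+\frac{\tau^2}{(j+1)\gamma^2}\le k+\frac{2\tau}\gamma.\qquad■$$

### Stability of the Ellipsoid

*Proof of Lemma 5:* Any other pair can be written as

$$\mathbf w'=\mathbf w+\mathbf C^{1/2}\mathbf s,\qquad\mathbf C'=\mathbf C^{1/2}(\mathbf I+\mathbf H)^2\mathbf C^{1/2},$$

with $\mathbf I+\mathbf H$ symmetric and positive definite. Let $h$ be the Frobenius norm of $\mathbf H$, and put

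$$r_i:=\langle\mathbf s,\mathbf u_i\rangle-\mathbf u_i^\top\mathbf H\mathbf u_i,\qquad\theta:=\|\mathbf s\|+h.$$

Then $|r_i|\le\theta$. If $\alpha_i>0$ and the new pair satisfies the $i$th constraint, then

$$1+\langle\mathbf s,\mathbf u_i\rangle\ge\|(\mathbf I+\mathbf H)\mathbf u_i\|\ge1+\mathbf u_i^\top\mathbf H\mathbf u_i,$$

so $r_i\ge0$.

Let $\Delta=\operatorname{KL}(\mathbf w',\mathbf C')-\operatorname{KL}(\mathbf w,\mathbf C)$. By (4) and (7),

$$\langle\mathbf w,\mathbf C^{1/2}\mathbf s\rangle=\sum_i\alpha_i\langle\mathbf s,\mathbf u_i\rangle,\qquad\operatorname{tr}(\mathbf C\mathbf H)=\operatorname{tr}\mathbf H-\sum_i\alpha_i\mathbf u_i^\top\mathbf H\mathbf u_i.$$

Expanding $\Delta$ therefore gives the identity

$$\Delta=\sum_i\alpha_ir_i+\tfrac12\mathbf s^\top\mathbf C\mathbf s+\tfrac12\operatorname{tr}(\mathbf C\mathbf H^2)+\psi,\qquad\psi:=\operatorname{tr}\mathbf H-\ln\det(\mathbf I+\mathbf H).$$

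Since $x-\ln(1+x)\ge x^2/(2+2|x|)$ for $x>-1$, we have $\psi\ge h^2/(2+2h)$. With $r_i^\pm$ the positive and negative parts of $r_i$, define

$$E_+:=\sum_i\alpha_ir_i^++\tfrac12\mathbf s^\top\mathbf C\mathbf s+\psi,\qquad E_-:=\sum_i\alpha_ir_i^-.$$

Then $\Delta\ge E_+-E_-$. Also $h^2\le2E_+(1+h)$, and so $h\le\sqrt{2E_+}+2E_+$.

To bound the shift of the centre, use (7) to write

$$\|\mathbf s\|^2=\mathbf s^\top\mathbf C\mathbf s+\sum_i\alpha_i\langle\mathbf s,\mathbf u_i\rangle r_i+\sum_i\alpha_i\langle\mathbf s,\mathbf u_i\rangle\,\mathbf u_i^\top\mathbf H\mathbf u_i.$$

The first term is at most $\|\mathbf s\|\sqrt{2E_+}$, because $\mathbf C\preceq\mathbf I$. The second is at most $\|\mathbf s\|(E_++E_-)$. The third is at most $\|\mathbf s\|h$ by the Cauchy–Schwarz inequality, since (7) gives $\sum_i\alpha_i\langle\mathbf s,\mathbf u_i\rangle^2\le\|\mathbf s\|^2$ and $\sum_i\alpha_i\|\mathbf H\mathbf u_i\|^2\le h^2$. Altogether,

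$$\theta\le3\sqrt{2E_+}+5E_++E_-.\tag{10}$$

(a) Let $(\mathbf w',\mathbf C')$ be the solution after adding $\mathbf a$. Then $E_-=0$ and $E_+\le1/128$, so (10) gives $\theta<1/2$. With $\sigma=\|\mathbf C^{1/2}\mathbf a\|$,

$$\langle\mathbf w,\mathbf a\rangle\ge\langle\mathbf w',\mathbf a\rangle-\|\mathbf s\|\sigma\ge(1-h-\|\mathbf s\|)\,\sigma\ge\sigma/2.$$

(b) Let $(\mathbf w',\mathbf C')$ be the solution after deleting $\mathbf a_j$. Then $\Delta\le0$, so both $E_+$ and $-\Delta$ are at most $E_-\le\alpha_j\theta$. By (10),

$$\theta\le3\sqrt{2\alpha_j\theta}+6\alpha_j\theta.$$

For $\alpha_j\le1/60$ this gives $0.9\,\theta\le\sqrt{0.3\,\theta}$, whence $\theta<0.4$. Thus $-\Delta<0.4/60<1/128$, and $\langle\mathbf w',\hat{\mathbf a}_j\rangle\ge1-\|\mathbf s\|>0$. ■

### The Hard Distribution

We keep the notation of the proof of Theorem 9. The $\mathbf b_i$ have a short sum, so their average margin is small. A classifier might still achieve large margins on most of them, at the price of very negative margins on a few. The tree prevents this.

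**Lemma 14.** *There is a universal $c_0>0$ such that (9) holds for every subspace $U\subseteq\mathcal L$ that contains the leaf vectors and has dimension at most $3N$.*

*Proof:* All node vectors lie in $U$, so $R_2[\mathbf v+\boldsymbol\xi]=R_2[\mathbf v]$. If $LR_2[\mathbf v]\ge1/4$, then $\rho\ge1/4$. So assume the contrary.

Call $\langle\mathbf v,\mathbf b_\nu\rangle$ the *value* of the node $\nu$. Call a leaf *safe* if every non-root node on its path, and the sibling of every such node, has positive value. For a uniform leaf, the node of its path at a given level is uniform on that level, and so is its sibling. Hence the fraction of unsafe leaves is at most $2LR_2[\mathbf v]<1/2$.

The value of the root is the sum of the values of the safe leaves and of the nodes that branch off the union of their paths. All these values are positive. By (4) and (5), the root vector has norm at most $\sqrt q$. The values of the safe leaves therefore add up to at most $8q\le16\kappa N$. Consequently, at least $N/4$ leaves have value at most $64\kappa$.

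Now let $J=\{i\in I\mid\operatorname{dist}(\hat{\mathbf a}_i,U)\le1/2\}$. By (6), $\frac34\sum_{i\in J}\alpha_i\le3N$. As $\alpha_i>1/60$, we get $|J|\le240N$. So at most $240N/\kappa<N/8$ groups lie entirely in $J$. Every other group contains an index with $\operatorname{dist}(\mathbf b_i,U)\ge1/120$.

Thus at least $N/8$ groups $S$ satisfy

$$\sum_{i\in S}\langle\mathbf v,\mathbf b_i\rangle\le64\kappa\le t\sum_{i\in S}\operatorname{dist}(\mathbf b_i,U),\qquad t:=7680\,\kappa.$$

Each of them contains an index with $\langle\mathbf v,\mathbf b_i\rangle\le t\operatorname{dist}(\mathbf b_i,U)$. The variable $\langle\boldsymbol\xi,\mathbf b_i\rangle$ is centred Gaussian with standard deviation $\operatorname{dist}(\mathbf b_i,U)$. So $\mathbf v+\boldsymbol\xi$ errs on this $\mathbf b_i$ with probability at least $\Phi(-t)$, where $\Phi$ is the normal distribution function. It follows that

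$$\mathbf E_{\boldsymbol\xi}\,R_1[\mathbf v+\boldsymbol\xi]\ge\frac N{8q}\,\Phi(-t)\ge\frac{\Phi(-t)}{16\kappa}=:c_0.\qquad■$$

### A Volume Ratio for the Core

The volumes of $V(\boldsymbol z)$ and $V(\boldsymbol z_I)$ may both be arbitrarily small, but the determinant responsible for this cancels in their ratio.

**Lemma 15.** *The core $I$ of a sample of size $m$ satisfies $\operatorname{vol}(\boldsymbol z_I)\le(4m)^{7|I|}\operatorname{vol}(\boldsymbol z)$.*

*Proof:* Let $(\mathbf w,\mathbf C)$ solve (3) for $\boldsymbol z_I$, and put $d=d(\boldsymbol z_I)\le|I|$ and $t=\sqrt{8\ln(4m)}$. Let $\mathbf x=t\mathbf w+\mathbf C^{1/2}\boldsymbol\xi$, with $\boldsymbol\xi$ standard Gaussian in the span of $\boldsymbol z$.

By Lemma 7, $\mathbf x$ errs on each example with probability at most $e^{-t^2/8}=1/(4m)$. So with probability at least $1/4$ we have both $\mathbf x\in V(\boldsymbol z)$ and $\langle\mathbf w,\mathbf C^{1/2}\boldsymbol\xi\rangle\le0$. On this event $\|\mathbf x\|^2\le t^2d+\|\boldsymbol\xi\|^2$, and the ratio of the prior density to the density of $\mathbf x$ is at least $e^{-t^2d/2}\sqrt{\det\mathbf C}$. Hence

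$$\operatorname{vol}(\boldsymbol z)\ge\tfrac14(4m)^{-4d}\sqrt{\det\mathbf C}.$$

Next work in the span of $\boldsymbol z_I$, which does not change $\det\mathbf C$. Let $\mathbf y\in V(\boldsymbol z_I)$ with $\|\mathbf y\|\le1$. All $\langle\mathbf y,\hat{\mathbf a}_i\rangle$ with $i\in I$ are positive, and $\alpha_i>1/60$. By (4),

$$\mathbf y^\top\mathbf C^{-1}\mathbf y\le1+60\Big(\sum_{i\in I}\alpha_i\langle\mathbf y,\hat{\mathbf a}_i\rangle\Big)^2=1+60\langle\mathbf y,\mathbf w\rangle^2\le1+60d.$$

Comparing the volume of this ellipsoid with that of the unit ball gives

$$\operatorname{vol}(\boldsymbol z_I)\le(1+60d)^{|I|/2}\sqrt{\det\mathbf C}.$$

The claim follows, since $1+60d\le(4m)^3$ and $|I|\ge1$. ■

### Random Projections

*Proof of Theorem 13:* The second claim follows from Theorem 2. For the first, put $D=\max_hD(\boldsymbol z_h)$ and $r=\lceil48D\ln(4|\mathcal X||\mathcal H|)\rceil$. Let $\mathbf G$ be a standard Gaussian matrix with $r$ rows. We show that, with positive probability, the feature map $\mathbf G\boldsymbol\phi$ separates every $h$.

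Fix $h$, and choose $(U,\mathbf v)$ in (1) with $\dim U+\|\mathbf v\|^2\le2D$. The span $U'$ of $U$ and $\mathbf v$ has dimension at most $3D\le r/16$. By (F3), the least singular value of $\mathbf G|_{U'}$ is at least $\sqrt r/2$, except with probability $e^{-r/32}$. In that case there is a vector $\mathbf u$, determined by $\mathbf G|_{U'}$, such that

$$\langle\mathbf u,\mathbf G\mathbf x\rangle=\langle\mathbf v,\mathbf x\rangle\text{ for all }\mathbf x\in U',\qquad\|\mathbf u\|\le2\|\mathbf v\|/\sqrt r.$$

Given $\mathbf G|_{U'}$, each $\langle\mathbf u,\mathbf G\mathbf a_i\rangle$ is Gaussian with mean $\langle\mathbf v,\mathbf a_i\rangle>0$. Its standard deviation is $\|\mathbf u\|\operatorname{dist}(\mathbf a_i,U')\le\|\mathbf u\|\langle\mathbf v,\mathbf a_i\rangle$. It is therefore non-positive with probability at most $e^{-r/(16D)}$.

The total probability of failure is at most $|\mathcal H|e^{-r/32}+|\mathcal X||\mathcal H|e^{-r/(16D)}<1$. Thus $\operatorname{dc}(\mathcal H)\le r\le49D\ln(4|\mathcal X||\mathcal H|)$. ■
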